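# LOSERS FIRST: A COUNTING PROOF OF THE PHOTOFINISH 5/2 BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exact sampler can stop reading weights as soon as its score intervals identify the winner. The PhotoFinish paper studies this decision when a low-bit read costs one quarter of a full read and may be skipped. It proves that a reference policy spends at most 5/2 times the cost of the cheapest certificate, and that no deterministic policy has a smaller ratio over arbitrary nested intervals. We give a short, self-contained proof of both statements for the same policy. The upper bound comes from one observation: the highest-ranked loser is always among the top two rows. The policy therefore works through a certificate in a predictable order, losers first and winner last, and counting its steps gives the bound. No witness-set lemma or local-ratio analysis is needed. The same count gives a further guarantee of 5/4 times the optimum plus the price of reading one row at both precisions.

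## 1 INTRODUCTION

Once its Gumbel noise is drawn, a language model sampler only has to find the largest of finitely many scores. PhotoFinish (Anonymous, 2026) encloses these scores in intervals and buys more precision until one interval lies above the rest. Its main guarantee, Theorem 3 of that paper, gives the optimal deterministic competitive ratio as 5/2 when the two read prices are in proportion 1:4. The policy that attains it invests in the two rows with the largest upper bounds. *Why are those two rows enough?*

The original proof, the only earlier one we know, answers indirectly. By merging the policy's history with a hypothetical certificate and reaching a contradiction, it shows that every certificate in a model without skipping contains one of the pending reads. It then weights these witness sets and compares two weighted sums.

We instead name the useful row. Draw a threshold at the winner's lower endpoint in a cheapest certificate. While any loser reaches the threshold, the highest loser is in the top two and needs more precision. Afterwards, the winner is on top and needs more precision until the policy stops. Adding the lengths of these two phases proves the upper bound.

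Section 2 states the theorem and Section 3 gives this count. Section 4 proves the lower bound with a two-case form of the original three-case adversary. No external result is used.

## 2 Certifying a Winner with Two Kinds of Read

**Instances.** There are $V\ge2$ rows. Row $i$ has a hidden score $x_i$, which includes its noise, and closed intervals $I_i\supseteq J_i\ni x_i$, all fixed in advance. Only $I_i$ is known initially. A *low read* reveals $J_i$ at cost $\ell$. A *full read* reveals $x_i$ at cost $f$, whether or not the low read was made. We assume $\ell/f=1/4$ and choose units so that $\ell=1$ and $f=4$.

Write $[L_i,U_i]$ for the smallest interval revealed so far. A row is *exact* when this interval is $\{x_i\}$. The row $w$ with the largest score is the *winner*, and the others are *losers*. We take the winner to be unique. To break ties by token ID, replace each score or endpoint $t$ of row $i$ by the pair $(t,-i)$, ordered lexicographically. The proofs only compare these quantities, so they are unaffected.

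**Certificates.** A set of reads is a *certificate* if $w$ beats every other row for all choices of scores in the resulting intervals. The least favorable choice puts $w$ at its lower endpoint and each loser at its upper endpoint. The condition is therefore

$$L_w>U_i\quad\text{for all } i\ne w. \tag{1}$$

A policy must read until it holds a certificate. Let $\mathrm{OPT}$ be the least cost of a certificate, with skipping allowed.

**The reference policy.** Rank the rows by decreasing $U_i$, breaking ties by index, and call the first two the *leaders*. The PhotoFinish policy takes each row's low read before its full read. Each read has a residual price, initially its cost. A step considers the next reads of the non-exact leaders, lowers their residual prices by the smallest of those prices, and executes any read that reaches zero. Reductions carry over to later steps.

Since the prices are integers, each reduction can be made one unit at a time. No interval changes before the last unit, so the leaders stay the same throughout. Calling a unit a *coin*, we obtain the following description of the same policy. Its cost $\mathrm{ALG}$ is at most the number of coins handed out.

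**Algorithm 1** The reference policy, one tick at a time

1. **while** no interval lies strictly above all the others **do** one *tick*:
2. &emsp; give one coin to each non-exact leader;
3. &emsp; make a row's low read on its first coin, and its full read on its fifth.
4. **return** the row whose interval lies above the others.

**Theorem 1** (Anonymous, 2026, Theorem 3). *Let $\ell/f=1/4$, with skipping allowed and arbitrary valid nested intervals. The reference policy satisfies $\mathrm{ALG}\le\frac52\mathrm{OPT}$ on every instance. Every deterministic policy spends at least $\frac52\mathrm{OPT}$ on some instance with $\mathrm{OPT}>0$.*

## 3 How long can the policy run?

*Proof of the upper bound.* Fix a cheapest certificate, and let $\theta$ be the lower endpoint it gives the winner. Put $n_i=0$, $1$ or $5$ according as its deepest read of row $i$ is none, low or full. The certificate pays at least $0$, $1$ or $4$ for that row, so

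$$N:=\sum_i n_i\le\tfrac54\,\mathrm{OPT}. \tag{2}$$

Once row $i$ holds $n_i$ coins or is exact, its interval lies inside the one given by the certificate. By (1), a loser with $U_i\ge\theta$ is therefore non-exact and holds fewer than $n_i$ coins. The same is true of the winner while $L_w<\theta$.

*Phase 1: some loser has $U_i\ge\theta$.* Then so does the highest-ranked loser. It is a leader, because only $w$ can rank above it. Each tick thus gives some loser $i$ one of its first $n_i$ coins, so there are at most $\sum_{i\ne w}n_i$ such ticks.

*Phase 2: every loser has $U_i<\theta$.* Now $w$ ranks first, because $U_w\ge x_w\ge\theta$. Until the policy stops, $L_w<\theta$. Each tick thus gives $w$ one of its first $n_w$ coins, so there are at most $n_w$ such ticks.

The policy stops within $N$ ticks and hands out at most two coins per tick. Hence $\mathrm{ALG}\le2N\le\frac52\mathrm{OPT}$. □

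**A bound for expensive instances.** The two phases also show where coins can be wasted. In Phase 1, only the winner can receive more than its quota $n_i$, and Phase 2 lasts at most five ticks. Appendix A.1 totals these coins to obtain the following bound, which Theorem 1 does not need.

**Proposition 2** (Additive guarantee). *In the model of Theorem 1, the reference policy also satisfies*

$$\mathrm{ALG}\le\tfrac54\,\mathrm{OPT}+\ell+f. \tag{3}$$

This improves on $\frac52\mathrm{OPT}$ whenever the cheapest certificate costs more than one full read.

## 4 The price of the first full read

A policy that makes a full read before both low reads may have missed a cheap certificate. A policy that waits can be made to buy all four reads.

*Proof of the lower bound.* Take two mirror-image rows $s\in\{+1,-1\}$ with $I_s=s\cdot[-2,8]$. These intervals overlap, so $\mathrm{OPT}>0$. One row $s$, the *outlier*, will have score $4s$, and the other will have score $0$. Any read that places the outlier inside $s\cdot[3,5]$ is a certificate by itself, since the other row starts in $s\cdot[-8,2]$.

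Fix a deterministic policy, and use $J_s=s\cdot[-1,6]$ as the default low reply for each row. These replies still overlap, so the policy must request a full read. Choose the outlier at its first such request.

1. *Some row $s$ has had no low read.* Make it the outlier, and change its unseen low reply to $s\cdot[3,5]$. Then $\mathrm{OPT}=1$, and the policy pays at least $4$.
2. *Both rows have had a low read.* Let the outlier be the row that was not requested, so $\mathrm{OPT}\le4$. The full read returns $0$, which is interior to the outlier's current interval. The policy must make the remaining full read, and pays at least $1+1+4+4=10$.

In each case we have a valid, fixed instance that agrees with all earlier replies. The policy behaves on it as described, and its ratio is at least $5/2$. For $V>2$, add rows with initial interval $[-10,-9]$ and any fixed valid replies. Reading them only adds cost. □

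## 5 Related work

**Witness sets and local ratio.** Witness sets were introduced by Bruce et al. (2005). Gupta et al. (2011) apply them to the two leading intervals when queries return refinements. Halldórsson & de Lima (2021) treat weighted refinements for sorting by local ratio. The PhotoFinish proof combines these tools. Section 3 replaces the witness argument by identifying a useful row directly, and replaces the weighted sums by a count of ticks. The policy is due to Anonymous (2026), as is the idea behind (2) of paying for each skipped low read. Spreading payments across unread inputs also appears in the balance algorithms of Charikar et al. (2002).

**Thresholds and additive bounds.** Comparing intervals with a fixed threshold unknown to the algorithm is familiar from the analysis of LUCB (Kalyanakrishnan et al., 2012). Here the threshold comes from an optimal certificate. For unit-cost queries that reveal exact values, querying in endpoint order is known to have only additive overhead (Kahan, 1991; Gupta et al., 2011). Batched versions appear in Erlebach et al. (2023) and in Appendix C of Anonymous (2026). Proposition 2 is a counterpart for two priced levels.

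**Two-interval adversaries.** Placing the first revealed value inside the other interval is a standard device; see Halldórsson & de Lima (2021, Lemma 9). Its extension to optional low reads is due to Anonymous (2026, Appendix A.3). Section 4 is that construction in symmetric coordinates, with its first two cases merged.

## 6 Discussion

The constant 5/2 has two sources. Reading both levels of a row costs 5/4 times as much as skipping to the full read, and the policy pays two rows at a time because it does not know which one is useful. The analysis does know: it is the highest loser, and then the winner.

Integer prices make the count convenient, but the upper-bound argument also works for real prices (Appendix A.2). It does rely on there being a single winner, whereas local ratio extends to problems such as sorting. Like the original theorem, our results concern read costs in the interval model. They do not address GPU latency or the separate probabilistic analysis of candidate counts in PhotoFinish.

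## A FURTHER CONSEQUENCES OF THE TWO PHASES

### A.1 PROOF OF THE ADDITIVE GUARANTEE

Use the notation of Section 3. In Phase 1, both the winner and the highest-ranked loser have upper endpoint at least $\theta$. Hence both leaders do. Every coin given to a loser $i$ in this phase is therefore among its first $n_i$, and the losers receive at most $\sum_{i\ne w}n_i$ coins.

Phase 2 has at most $n_w$ ticks, each giving at most one coin to a loser. Over the whole run, the winner receives at most five coins. By (2),

$$\mathrm{ALG}\le\sum_{i\ne w}n_i+n_w+5=N+5\le\tfrac54\,\mathrm{OPT}+5.$$

This is (3), since $\ell+f=5$ in our units. □

### A.2 REAL PRICES

Let $\ell,f>0$ be arbitrary, and run the policy in its residual-price form. Say that a step lowering prices by $y$ *lasts* $y$ and *pays* $y$ to each non-exact leader. Replace the quotas $0,1,5$ by $0,\ell,\ell+f$, so that $N\le(1+\ell/f)\,\mathrm{OPT}$.

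As in Section 3, each step in Phase 1 pays a loser that is below its quota, and each step in Phase 2 pays the winner while it is below its quota. That row does not exceed its quota during the step: the quota is reached exactly at a read, and no step pays beyond a row's next read. The phases therefore last at most $\sum_{i\ne w}n_i$ and $n_w$.

Each step executes a read, so the run is finite. At most two rows are paid at once, which gives

$$\mathrm{ALG}\le2N\le2(1+\ell/f)\,\mathrm{OPT}.$$

This recovers the general upper bound in Appendix A.3 of Anonymous (2026). □
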